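\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\title{\bf Fault-Tolerant Computation by Two-State Gossip\\ on Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-state gossip, the endpoints of a random edge update their bits by a fixed symmetric rule. When all transitions have positive rates, the mean-field equation has a single, globally attracting equilibrium. We prove that one such rule can nevertheless execute every Boolean network, with the program stored entirely in a weighted undirected graph and with an error probability per step that is exponentially small in the redundancy. The rule comes in two versions. In the first, the endpoints apply independent random Boolean functions and some nodes are stubborn. In the second, the two updates are correlated and no node is stubborn. For these rules, mixing takes exponential time on some networks of bounded degree, and long-term prediction is PSPACE-hard. Simultaneous flips are essential: if only one endpoint can flip at a time and the two-node chain has no absorbing state, then every network mixes in time $O(n/\Delta)$, where $n$ is the number of nodes and $\Delta$ is the least weighted degree.
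\end{abstract}

\section{Introduction}

\subsection{Background}

Probabilistic Boolean networks \cite{pbn} describe genes, opinions and infections by Markov chains with exponentially many states. A basic aim is to read their long-term behavior from the interaction graph. Li, Wu, Qi, Proutiere and Shi \cite{li} proposed Boolean gossip as a setting where this might be possible. They showed that whether the chain is absorbing depends on a connected graph only through bipartiteness, and for most rules not at all. For positive rules on dense graphs, they approximated the density of ones by a scalar differential equation.

This leaves open how much the graph can influence a chain that is not absorbing. There is reason to expect very little. A node stores one bit and sees one neighbor at a time, so it cannot take a majority vote. Edges have no direction, and they all carry the same rule. The mean-field drift is quadratic, which rules out two stable equilibria. We show that a weighted graph can nonetheless make such a system follow any prescribed Boolean dynamics.

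\subsection{The Model}

A {\it network} is a finite undirected graph with edge weights $w_{ij}>0$ and no isolated nodes. Node $i$ holds a bit $x_i$. As in \cite{boyd}, edges act in continuous time at rates proportional to their weights. Integer weights correspond to uniform edge selection in a multigraph. A {\it rule} is a Markov generator $\cL$ on $\{0,1\}^2$ that is symmetric in the two nodes. It is given by the seven rates
\[
00\xrightarrow{r_0}10,\quad 00\xrightarrow{g_0}11,\quad 11\xrightarrow{r_1}10,\quad 11\xrightarrow{g_1}00,\quad
10\xrightarrow{b}11,\quad 10\xrightarrow{d}00,\quad 10\xrightarrow{e}01,
\]
which also apply to the mirror images of these transitions. A node in state $x$ with a partner in state $y$ flips at rate $c_{xy}$, where
\[
c_{00}=r_0+g_0,\qquad c_{01}=b+e,\qquad c_{10}=d+e,\qquad c_{11}=r_1+g_1 .
\]
We sometimes allow {\it stubborn} nodes. These ignore their own updates, while their neighbors still flip at the rates $c_{xy}$.

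In the {\it Boolean gossip} of \cite{li}, the two endpoints independently draw a binary Boolean function $\odot$ from a fixed distribution, and each applies its function to its own bit and its partner's bit. Then $c_{xy}=\Pp(x\odot y\neq x)$ and
\[
g_0=c_{00}^2,\qquad g_1=c_{11}^2,\qquad e=c_{01}c_{10}.
\]
Any four numbers $c_{xy}\in(0,1)$ arise from a distribution charging all sixteen functions: draw the entries of the truth table independently. If the endpoints instead use separate clocks, then $g_0=g_1=e=0$. We call such rules {\it one-sided}.

\subsection{Induced Markov Chain}

The chain has generator $\sum_{\{i,j\}}w_{ij}\cL_{ij}$ and semigroup $P_t$. We write $n$ for the number of non-stubborn nodes and $\Delta$ for the minimum of $\sum_j w_{ij}$ over these nodes. The {\it density} of a set of nodes is its fraction of ones. On a large complete graph the density follows, after a change of time scale, the mean-field equation
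\[
\dot z=c_{00}(1-z)^2+(c_{01}-c_{10})z(1-z)-c_{11}z^2 .
\]
If $c_{00},c_{11}>0$, the right side has exactly one zero in $[0,1]$, and this zero attracts all of $[0,1]$.

\subsection{Related Work}

\noindent{\em Reliable Computation.} Representing a bit by a bundle of noisy components goes back to von Neumann \cite{vn}, and Pippenger \cite{pip} wired such bundles with expanders. The noisy automata of Toom \cite{toom} and G\'acs \cite{gacs} retain information by using several neighbors at once or a large alphabet. Chemical kinetics can implement logic \cite{mag}, given many species and a free choice of reactions. We borrow bundles and expanders from this literature, and self-timed circuits from Muller and Bartky \cite{mb}. Our task is to obtain a directed gate with gain from one symmetric two-state rule.

\medskip
\noindent{\em Metastability.} Noisy opinion dynamics can be metastable with a third state \cite{dcn}, and contagion can be bistable with group interactions \cite{apm}. The contact process survives for a long time, but it has an absorbing state. We know of no earlier symmetric two-state pair rule with positive rates that has been shown to retain a bit for exponential time.

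\medskip
\noindent{\em Ergodicity.} The noisy voter model mixes rapidly \cite{ram}. G{\l}uchowski and Menz \cite{gm} prove convergence for a class of non-monotone spin systems on graphs of polynomial growth. Their class contains the biased annihilating branching process with noise when $\pi\le p$, in the notation of (\ref{eq:split}) below. Our converse uses the dualities and similarity transformations of Sudbury and Lloyd \cite{sl}. These include the relation between that process and the double flipping process, which is also used in \cite{mst}.

\subsection{Contributions and Paper Organization}

Section \ref{sec:univ} contains the main result, Theorem \ref{thm:main}. A single rule with positive rates simulates all Boolean networks on suitable weighted graphs. It is either a Boolean gossip rule used with stubborn nodes, or a correlated rule used without them. The new ingredient is an amplifier that draws its gain from the fluctuations of a nearly critical queue.

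Section \ref{sec:forget} gives conditions under which no network can do this. They cover all one-sided rules with $c_{00},c_{11},b+d>0$. Section \ref{sec:conc} states what remains open, and the Appendix analyzes the amplifier.

\section{Universal Gossiping}\label{sec:univ}

\subsection{Main Results}

Given levels $0<16\theta_-\le\theta_+<1$, say that a set of nodes {\it shows} $1$ if its density is at least $\theta_+/2$, and {\it shows} $0$ if its density is at most $2\theta_-$.

\begin{theorem}\label{thm:main}
In each of the following settings there is a rule with all seven rates positive that has the property below:
\begin{itemize}
\item[(a)] the rule is Boolean gossip with all sixteen functions, and networks may contain stubborn nodes in state $0$;
\item[(b)] the two updates may be correlated, and networks contain no stubborn nodes.
\end{itemize}
There are constants $C,\gamma,\theta_-,\theta_+>0$ as follows. Let $\mathsf f:\{0,1\}^k\to\{0,1\}^k$ be computed by a circuit of size $S\ge k$, and let $N\ge1$. There is a network with at most $CS^2N$ nodes and degrees at most $CS$, containing disjoint sets $B_0,\dots,B_k$. Put $t_0=0$, and let $t_r$ be the time at which the density of $B_0$ completes its $r$-th downcrossing of $[\theta_-,\theta_+]$. For every $\mathsf x\in\{0,1\}^k$ there is an initial state such that, for each $T\ge1$, with probability at least $1-CSTe^{-\gamma N}$:
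\begin{itemize}
\item[(i)] $t_r\le CSr$ whenever $CSr\le T$;
\item[(ii)] at each time $t_r\le T$, the sets $B_1,\dots,B_k$ show the iterate $\mathsf f^r(\mathsf x)$;
\item[(iii)] if $\mathsf f^r(\mathsf x)_j=\mathsf f^{r+1}(\mathsf x)_j$, then $B_j$ shows this bit throughout $[t_r,t_{r+1}]\cap[0,T]$.
\end{itemize}
All weighted degrees are at most $C$, and all weights are integer multiples of a number not smaller than $1/(CS)$.
\end{theorem}

In setting (a), the stubborn nodes can be merged into one if the degree bounds are not required at that node.

For a fixed rule, the {\it prediction problem} takes as input a multigraph, an initial state, a set of nodes, and a time written in binary. It asks for the expected density of the set at that time.

\begin{corollary}\label{cor}
For either rule of Theorem \ref{thm:main}, with stubborn nodes allowed in setting (a):
\begin{itemize}
\item[(i)] there are arbitrarily large multigraphs of bounded degree on which the mixing time is $e^{\Omega(n)}$;
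\item[(ii)] solving the prediction problem to within a sufficiently small constant additive error is PSPACE-hard.
\end{itemize}
\end{corollary}

\subsection{Key Lemma}\label{sec:key}

Let $1/s$ be a large integer and put $\lambda=s^{16}$. We first work with the following {\it ideal dynamics}. On an edge of weight $w$, the transition $10\to11$ has rate $\lambda w$ and the annihilation $11\to00$ has rate $w$. In addition, each node flips spontaneously, in both directions, at a rate that we may choose. We call the ones {\it particles}.

Signals will be densities of large sets of nodes, called {\it buses}. For now these densities are frozen parameters. A node $i$ that is {\it coupled with strength $a$} to a bus of density $z$ has additional transitions $1\to0$ at rate $az$ and $0\to1$ at rate $\lambda az$. Its {\it drain} is the stationary net rate at which it removes particles from the bus, namely
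\[
a\big(z-\lambda(1-z)\big)\,\E x_i .
\]

Let $F$ be a large integer, $m=F^3$ and $L=m^4$. The {\it amplifier} consists of the following nodes.
\begin{itemize}
\item Two sets $Q^+$ and $Q^-$ of $L$ nodes each, with flip rates $m^2/L$ and $(m^2+m)/L$ per node. Each node of $Q^+$ is joined to each node of $Q^-$ with weight $W=s^{-15}$.
\item An {\it output} node with flip rate $2m$. It is joined to each node of $Q^-$ with weight $W$, and coupled with strength $s^{-14}$ to a bus of density $z_{\rm out}$.
\item An {\it input} node with flip rate $1$. It is coupled with strength $a\in\{s^{-3},s^{-6},s^{-9}\}$ to a bus of density $z_{\rm in}$.
\item A {\it pool} of $2F^5/\lambda$ nodes. Each is joined to a private leaf with weight $2/\lambda$, to each node of $Q^+$ with weight $F^{-5}$, and to the input node with weight $F^{-2}$. Pool nodes and leaves have flip rate zero.
\end{itemize}
The input {\it reads} $0$ if $az_{\rm in}\le s$ and {\it reads} $1$ if $az_{\rm in}\ge1/s$. Otherwise its reading is undetermined. Let $I_{\rm in}$ and $I_{\rm out}$ be the drains of the input and output nodes, and put $I_0=m-27F/32$.

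\begin{lemma}\label{lem:amp}
For every sufficiently large fixed $F$, the following hold as $s\to0$, uniformly over the densities and over all stationary laws of the amplifier.
\begin{itemize}
\item[(i)] Always $-o(1)\le I_{\rm in}\le1+o(1)$ and $I_{\rm out}\le2m+o(1)$.
\item[(ii)] Let $s$ be small and $z_{\rm out}\ge s^{13}$. Then $I_{\rm out}\le I_0+1$. If the input reads $1$, then $I_{\rm out}\ge I_0-1$. If it reads $0$, then $I_{\rm out}\le I_0-20$.
\end{itemize}
\end{lemma}

The proof is in the Appendix, and the mechanism is as follows. The difference between the numbers of particles in $Q^+$ and $Q^-$ fluctuates widely. While it is negative, the leaves deplete the pool. A particle at the input node, unless the input bus removes it, then has many offspring in the pool before it is annihilated. When the difference turns positive, these offspring annihilate particles of $Q^+$. This leaves more particles in $Q^-$, and they intercept particles that the output node would otherwise spend on its bus. A change of one unit in $I_{\rm in}$ thus controls a much larger change in $I_{\rm out}$.

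\subsection{Gates}

Consider any circuit of two-input NAND gates, with feedback allowed, in which each gate feeds at most six inputs. Each input is assigned one of the three strengths $a$. Each gate $v$ has a bus of density $z_v$. The {\it target} of $v$ is $1$ if one of its inputs reads $0$. It is $0$ if both read $1$, and is undetermined otherwise.

The {\it cell} of $v$ contains one amplifier for each input, with both output nodes coupled to the bus of $v$. It also contains a {\it floor} node with flip rate $5m$, coupled to the same bus with strength $s^{-12}$. Finally, the bus flips spontaneously at total rate $\beta=5m+2I_0-4$ per cell. The net production on the bus is therefore
\[
\Phi_v(z)=\beta(1-2z_v)-(\text{the sum of the drains of all nodes coupled to the bus of }v).
\]

We now replace the ideal dynamics by a true rule, with a small rational parameter $\varepsilon$. All spontaneous flips will be supplied by one {\it source} node in each cell.

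\medskip
\noindent{\em Setting (a).} Take Boolean gossip with $c_{00}=c_{10}=\varepsilon$, $c_{01}=\lambda$ and $c_{11}=1-\varepsilon$. The source is stubborn in state $0$. Put $\varepsilon'=\varepsilon$.

\medskip
\noindent{\em Setting (b).} Take $b=\lambda$, $g_1=1$, $g_0=\varepsilon$, $d=\lambda\varepsilon$ and $r_0=r_1=e=\varepsilon^2$. The source is an ordinary node, joined to a private partner with a large integer weight $W'$. Put $\varepsilon'=(1+\lambda)\varepsilon$.

\medskip
In both settings, a node with ideal flip rate $\beta_i>0$ is joined to the source with weight $\beta_i/\varepsilon'$. The source is coupled to the bus of $v$ with strength $\beta/\varepsilon'$. Under a true rule, a non-stubborn node in state $x$ coupled with strength $a$ to a bus of density $z$ flips at the additional rate $a((1-z)c_{x0}+zc_{x1})$. Every coupled node contributes
\begin{equation}\label{eq:H}
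a\big((1-z)c_{0x}-zc_{1x}\big)
\end{equation}
to the production on the bus. For frozen densities each cell is an irreducible finite chain. We define $\Phi_v(z)$ as the stationary mean of the sum of (\ref{eq:H}) over all nodes coupled to the bus of $v$.

\begin{lemma}\label{lem:gate}
In both settings the parameters can be fixed, independently of the circuit and with $s$ as small as desired, so that
\[
\Phi_v\ge1\ \text{ if the target is $1$ and $z_v\le s$},\qquad
\Phi_v\le-1\ \text{ if the target is $0$ and $z_v\ge s^{11}$}.
\]
\end{lemma}

\pf Fix $F$ as in Lemma \ref{lem:amp} and consider first the ideal dynamics. With $h=s^{-12}z_v$, the floor node is occupied with probability $(5m+\lambda h)/(10m+(1+\lambda)h)$. Its drain is therefore at most $5m+o(1)$. It equals $5m+o(1)$ for $z_v\ge s^{11}$, and is at most $s$ for $z_v\le s^{13}$. By Lemma \ref{lem:amp}, up to errors $o(1)$,
\[
\begin{array}{ll}
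\Phi_v\le\beta-5m-2(I_0-1)=-2 &\text{if the target is $0$ and $z_v\ge s^{11}$},\\[2pt]
\Phi_v\ge\beta-5m-(I_0-20)-(I_0+1)-6=9 &\text{if the target is $1$ and $s^{13}\le z_v\le s$},\\[2pt]
\Phi_v\ge\beta-4m-6\ge9&\text{if $z_v\le s^{13}$}.
\end{array}
\]
Fix $s$ so small that the errors are below $1/2$.

In setting (a), the cell generators and the production functions converge to the ideal ones as $\varepsilon\to0$, uniformly in the densities.

In setting (b), first let $W'\to\infty$. Any limit of stationary laws of a cell is invariant under the edge joining the source to its partner. It is therefore the product of the stationary law of that pair with a law on the other nodes. Testing against functions of the other nodes shows that the second factor is stationary for the generator averaged over the source. The balance equations of the pair give probability $O(\varepsilon^2)$ to the mixed states, and $\varepsilon+O(\varepsilon^2)$ to the state $11$. Also $c_{00}=\varepsilon+O(\varepsilon^2)$ and $c_{10}=\lambda\varepsilon+O(\varepsilon^2)$. Hence a neighbor of the source has averaged flip rate $(1+\lambda)\varepsilon+O(\varepsilon^2)$ per unit weight, in both directions. Letting $\varepsilon\to0$ again gives the ideal dynamics.

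In either setting, limits of stationary laws are stationary for the limiting generator. The function $\Phi_v$ involves boundedly many densities and one of finitely many wiring patterns, and the conditions in the lemma define compact sets of densities. The ideal inequalities, which hold with slack, therefore persist for small $\varepsilon$ and then large $W'$. \epf

\subsection{Networks of Gates}

Take $N$ copies of each cell. Let the bus of $v$ consist of $N$ groups of $K_v$ nodes, where $K_v\ge K$. For every $N$ and $D\ge3$ there is a $D$-regular bipartite multigraph on $N+N$ vertices whose nontrivial singular values are at most $2\sqrt{D-1}$ \cite{mss}. Fix one. To couple a cell node with strength $a$ to the bus of $v$, do the following for every edge $(j,l)$ of this multigraph: join the $j$-th copy of the node to each node of group $l$ with weight $a/(K_vD)$. Parallel weights are added. From now on $z_v(t)$ is the actual density of the bus.

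\begin{lemma}\label{lem:fluid}
There are constants $C_0,\gamma>0$ such that the following holds for all sufficiently large $K$ and $D$, uniformly in the circuit. For each gate $v$, with probability at least $1-2(T+1)e^{-\gamma N}$,
\begin{equation}\label{eq:fluid}
\Big|K_v\big(z_v(t')-z_v(t)\big)-\int_t^{t'}\Phi_v(z(u))\,du\Big|\le C_0+\frac{t'-t}2
\qquad\text{for all }0\le t\le t'\le T.
\end{equation}
\end{lemma}

\pf We use a corrector, as in \cite{ln}. Implied constants do not depend on $N$, $D$, the $K_v$ or the circuit.

At most seven cells are coupled to the bus of $v$. For such a cell, let $\mathcal G_z$ be its generator at frozen densities $z$. Let $H(z,\eta)$ be its production on this bus when its state is $\eta$, and let $\bar H(z)$ be the stationary mean of $H$. The generator is irreducible and affine in $z$ on the closed cube of densities. So the equation
\[
\mathcal G_z\psi(z,\cdot)=\bar H(z)-H(z,\cdot)
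\]
has a solution that is bounded and Lipschitz in $z$. Put
\[
U=K_vNz_v+\sum_j\psi(z,\eta^j),
\]
where $j$ runs over all copies of these cells and $\eta^j$ is the state of copy $j$.

Copy $j$ sees local densities $z^j$, obtained by averaging over the adjacent groups. The singular value bound and the Cauchy--Schwarz inequality give $\sum_j|z^j-z|=O(N/\sqrt D)$ in every configuration. A flip on one of the buses involved changes $\sum_j\psi$ by $O(1/K)$ through its first argument, and such flips have total rate $O(N)$. Hence the drift of $U$ is
\[
\sum_j\big[H(z^j,\eta^j)+\mathcal G_{z^j}\psi(z,\cdot)(\eta^j)\big]+O(N/K)
=N\big[\Phi_v(z)+O(K^{-1}+D^{-1/2})\big].
\]
For large $K$ and $D$, the error in the last bracket is at most $1/4$.

The jumps of $U$ have size $O(1)$ and total rate $O(N)$. By the exponential martingale inequality, its martingale part moves by more than $N/4$ from its initial value during a given unit interval with probability at most $2e^{-\gamma N}$. Take a union bound over unit intervals, and use $U=K_vNz_v+O(N)$. \epf

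\subsection{Proof of Theorem \ref{thm:main}}

Put $\rho=s^{12}$, $\theta_-=s^{15/2}$ and $\theta_+=s^{9/2}$. Fix $D$ and $K$ as in Lemma \ref{lem:fluid}, with $(C_0+1)/K\le\rho$. We work up to time $T$, on the event that (\ref{eq:fluid}) holds for every gate. If the target of $v$ is constant on $[t,t')$, then
\begin{equation}\label{eq:move}
\begin{aligned}
z_v(t')&\ge\min\Big\{s,\ z_v(t)+\frac{t'-t}{2K_v}\Big\}-\rho&&\text{for target }1,\\
z_v(t')&\le\max\Big\{s^{11},\ z_v(t)-\frac{t'-t}{2K_v}\Big\}+\rho&&\text{for target }0.
\end{aligned}
\end{equation}
For the first line, apply (\ref{eq:fluid}) and Lemma \ref{lem:gate} after the last time at which $z_v\ge s$, or from time $t$ if there is none. The second line is analogous. In particular, after a target has been held for time $2K_v$, inputs of all three strengths read that value from the bus.

\medskip
\noindent{\em Step 1: the circuit.} Append to $\mathsf f$ a bit that alternates at every step, so that $\mathsf f$ has no fixed point. We use {\it slow} gates, with $K_v=K'$, for two registers $\mathsf a,\mathsf b$ and a phase bit $\mathsf p$. Each slow gate $v$ supplies three signals:
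\begin{itemize}
\item the literal $[v=1]$, which is its reading at strength $s^{-3}$;
\item the literal $[v=0]$, which is the negation of its reading at strength $s^{-9}$;
\item the signal ${\rm Hold}_v$, which is its reading at strength $s^{-6}$.
\end{itemize}
An acyclic circuit of {\it fast} gates, with $K_v=K$, takes these signals as inputs. It is wired so that the target of each slow gate is
\begin{equation}\label{eq:target}
({\rm Set}_v\vee{\rm Hold}_v)\wedge\neg\,{\rm Reset}_v ,
\end{equation}
with the following {\it guards}:
\[
\begin{array}{c|c|c}
v&{\rm Set}_v&{\rm Reset}_v\\ \hline
\mathsf b_j&\mathsf p=0\ \text{and}\ \mathsf f(\mathsf a)_j=1&\mathsf p=0\ \text{and}\ \mathsf f(\mathsf a)_j=0\\
\mathsf a_j&\mathsf p=1\ \text{and}\ \mathsf b_j=1&\mathsf p=1\ \text{and}\ \mathsf b_j=0\\
\mathsf p&\mathsf b=\mathsf f(\mathsf a)&\mathsf b=\mathsf a
\end{array}
\]
By De Morgan's laws, we write the guards as AND/OR circuits in the literals. We then express everything with NAND gates, and bound the fan-out by trees of double negations. This takes $O(S)$ gates, so the depth $\delta$ of the fast circuit is $O(S)$.

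Put $\tau=2K\delta$. By (\ref{eq:fluid}), we can choose a multiple $K'=O(S)$ of $K$ such that slow densities move by at most $\rho$ in time $\tau$. Let $B_0$ be the bus of $\mathsf p$, and let $B_j$ be the bus of $\mathsf a_j$. The stated bounds on size, degrees, weights and probability now follow. Start the slow buses full or empty, so as to encode $\mathsf a=\mathsf b=\mathsf x$ and $\mathsf p=0$. The appended bit and all other nodes start at $0$.

\medskip
\noindent{\em Step 2: signals.} At a time $t\ge\tau$, call a signal {\it on} or {\it off} if it has had the determined value $1$ or $0$ throughout $[t-\tau,t]$. Extend these terms through the fast circuit in three-valued logic: a NAND gate is on if one input is off, and off if both inputs are on. By (\ref{eq:move}) and induction, a fast gate of depth $j$ that is on or off is read accordingly throughout $[t-2K(\delta-j),t]$. So whenever (\ref{eq:target}) is determined in this logic, it equals the actual target at time $t$.

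The {\it value} of a slow gate becomes $1$ when $z_v\ge\theta_+$, becomes $0$ when $z_v\le\theta_-$, and is otherwise unchanged. We call literals and guards true or false according to these values.

If the value of $v$ is $0$, then $z_v\le\theta_++\rho\le s^4$ throughout the preceding time $\tau$. Hence $[v=1]$ is off. If the value is $1$, then likewise $z_v\ge\theta_--\rho\ge s^8$, and $[v=0]$ is off. Since guards are monotone circuits in the literals, {\it every false guard is off}.

Call $v$ {\it excited} if it has value $0$ and ${\rm Set}_v$ is true, or if it has value $1$ and ${\rm Reset}_v$ is true. Suppose that $z_v\ge\theta_+$ at some time after $\tau$, and that $v$ then remains unexcited. While $z_v\ge\theta_+-\rho$, the signal ${\rm Hold}_v$ is on, because $\theta_+-2\rho\ge s^5$. The target is then $1$. By (\ref{eq:move}), $z_v$ can never fall below $\theta_+-\rho$. After time $2K'$ it stays at least $s-\rho$, so that $[v=1]$ is on.

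In the same way, a gate that remains unexcited after reaching $z_v\le\theta_-$ keeps $z_v\le\theta_-+\rho$, because $\theta_-+2\rho\le s^7$. After time $2K'$ its literal $[v=0]$ is on, because $s^{11}+2\rho\le s^{10}$. One of these two observations applies after every change of value. One also applies at time $\tau$, when each slow density is within $\rho$ of its initial value.

\medskip
\noindent{\em Step 3: the cycle.} For a vector $\mathsf y$, consider the following four stages:
\[
\begin{array}{l|l}
\text{values}&\text{excited gates}\\ \hline
\mathsf p=0,\ \mathsf a=\mathsf y,\ \mathsf b\ne\mathsf f(\mathsf y)&\text{the $\mathsf b_j$ that differ from }\mathsf f(\mathsf y)_j\\
\mathsf p=0,\ \mathsf a=\mathsf y,\ \mathsf b=\mathsf f(\mathsf y)&\mathsf p\\
\mathsf p=1,\ \mathsf a\ne\mathsf f(\mathsf y),\ \mathsf b=\mathsf f(\mathsf y)&\text{the $\mathsf a_j$ that differ from }\mathsf f(\mathsf y)_j\\
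\mathsf p=1,\ \mathsf a=\mathsf b=\mathsf f(\mathsf y)&\mathsf p
\end{array}
\]
Changes of excited gates lead through these stages in order, and then to the first stage for $\mathsf f(\mathsf y)$. Along such a sequence, an excited gate remains excited until it changes. Thus a gate that is unexcited now has been unexcited since its last change, or since time $\tau$. By Step 2 it cannot be the next to change. Induction over the changes shows that the values follow the cycle, starting from $\mathsf y=\mathsf x$. Unexcited gates show their values, which proves (ii) and (iii).

In each stage, the guards of the excited gates involve only unexcited gates. Within time $2K'$ the true literals of those gates are on, and then so are the true guards of the excited gates. The two guards of a gate are never both true. Hence every excited gate has the opposite value as its target, and it changes within a further time $2K'$. Therefore $t_r\le\tau+16K'r$ as long as this is at most $T$, which proves (i). \epf

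\subsection{Proof of Corollary \ref{cor}}

Multiplying all weights by a factor $O(S)$ produces a multigraph and only rescales time.

For (i), let $\mathsf f$ be the identity on one bit and take $T=e^{\gamma N/2}$. At time $T$, the set $B_1$ shows the initial bit with probability tending to one. The two resulting laws are thus at total variation distance $1-o(1)$, while $n=\Theta(N)$.

For (ii), let $\mathsf f$ be one step of a halting polynomial-space Turing machine. Let halting configurations be fixed, and let the first bit record acceptance. Take $T=CS2^k$, and take $N=O(k+\log S)$ so that the failure probability is at most $\theta_-$. The expected density of $B_1$ at time $T$ is at least $4\theta_-$ if the machine accepts, and at most $3\theta_-$ otherwise. To make the reduction explicit, replace the expander by the complete bipartite graph. Local and global densities then coincide, so Lemma \ref{lem:fluid} still holds, and the size remains polynomial. \epf

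\section{Forgetful Boolean Dynamics}\label{sec:forget}

\subsection{Main Result}

Call a rule {\it forgetful} if there are $C,\gamma>0$ such that, on every network with or without stubborn nodes,
\[
\max_{x,x'}\|P_t(x,\cdot)-P_t(x',\cdot)\|_{\rm TV}\le C^ne^{-\gamma\Delta t}.
\]
The mixing time is then $O(n/\Delta)$. For rational rates, the prediction problem can be solved to any constant accuracy in randomized polynomial time, by stopping the simulation once the chain has mixed. Exchanging the names of the two states, we may assume $b\ge d$.

\begin{theorem}\label{thm:forget}
Suppose that $c_{00},c_{11},b+d>0$, that is, the two-node chain has no absorbing state. Let $b\ge d$. The rule is forgetful in each of the following cases:
\begin{itemize}
\item[(i)] it is one-sided;
\item[(ii)] $b-d<2c_{00}$;
\item[(iii)] $b+d>c_{00}+c_{11}$.
\end{itemize}
\end{theorem}

\noindent{\em Example 1.} Take the networks of Corollary \ref{cor}(i) in setting (a). Keep the distribution of Boolean functions, but give the two endpoints of each edge separate clocks. The mean-field equation is unchanged, and the mixing time falls from $e^{\Omega(n)}$ to $O(n)$.

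\medskip
\noindent{\em Example 2.} Perturb the positive gossip $\{\vee,\wedge\}$ of \cite{li} by using other functions with total probability at most $1/6$, in such a way that $c_{00},c_{11}>0$. Then $b+d\ge25/72>1/3\ge c_{00}+c_{11}$, so the rule is forgetful.

\subsection{Key Lemmas}

We identify functions on the cube with multi-affine polynomials, and write $R_i^\pi f=f|_{x_i=\pi}-f$. A stubborn neighbor in state $y$ acts on node $i$ as $(c_{0y}+c_{1y})R_i^{\pi_y}$, where $\pi_y=c_{0y}/(c_{0y}+c_{1y})$. Put $\partial_if=f|_{x_i=1}-f|_{x_i=0}$ and ${\rm Lip}(f)=\max_i\|\partial_if\|_\infty$. The first lemma is a form of path coupling \cite{bd}, and the second follows the method of Holley and Stroock \cite{hs}.

\begin{lemma}\label{lem:lip}
If $-2c_{11}<b-d<2c_{00}$ and $b+d>0$, then ${\rm Lip}(P_tf)\le e^{-\gamma\Delta t}{\rm Lip}(f)$ for some $\gamma>0$ independent of the network. This remains true if each of the two stubborn actions is replaced by a fixed positive multiple of some $R^\pi$ with $\pi\in[0,1]$.
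\end{lemma}

\pf Suppose ${\rm Lip}(f)=1=\partial_if(x)$. It suffices to show that the derivative of $\partial_iP_tf(x)$ at $t=0$ is at most $-\gamma\Delta$.

An edge not containing $i$ commutes with $\partial_i$, so it contributes at most zero at this maximum. A stubborn neighbor of $i$ contributes a negative constant per unit weight. For an ordinary neighbor $j$ with $x_j=0$, subtract a constant and write the values of $f$ at $(x_i,x_j)=00,10,01,11$ as $0,1,u,1+u'$. Then $-1\le u'\le u\le1$, and the contribution per unit weight is
\[
-d+bu'+e(u-1)-r_0(1+u)-g_0(1+u').
\]
At the vertices of this triangle it equals $b-d-2c_{00}$, $-b-d-2r_0$ and $-b-d-2e$. All three are negative. The case $x_j=1$ follows by exchanging the two states. \epf

\begin{lemma}\label{lem:l1}
Suppose $b>c_{00}$. Put $q=(d-c_{11})/(b-c_{00})$ and $\phi(x)=1+(q-1)x$. The rule is forgetful if $|\phi(\pi_0)|,|\phi(\pi_1)|<1$ and
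\begin{equation}\label{eq:l1}
|d+c_{00}q|<d+c_{00},\qquad g_0q^2+2|r_1+r_0q|<g_0+2r_0+2r_1 .
\end{equation}
\end{lemma}

\pf Write $\phi_i=\phi(x_i)$. Evaluation at the four states gives
\begin{align*}
\cL\phi_1&=(d+c_{00}q)-(b+d+e)\phi_1+e\phi_2+(b-c_{00})\phi_1\phi_2,\\
\cL(\phi_1\phi_2)&=(g_1+g_0q^2)+(r_1+r_0q)(\phi_1+\phi_2)-(2r_0+2r_1+g_0+g_1)\phi_1\phi_2 .
\end{align*}
By (\ref{eq:l1}), in each line the diagonal coefficient plus the absolute values of the other coefficients is negative. The same holds for the stubborn actions, since $R^\pi\phi=\phi(\pi)-\phi$.

The hypotheses force $q\ne1$, so the products $\phi_A=\prod_{i\in A}\phi_i$ form a basis. The edges meeting a nonempty set $A$ have total weight at least $\Delta$. Hence the sum of the absolute values of the nonconstant coefficients of $P_tf$ decays at rate at least $\gamma\Delta$. Changing between this basis and the values of $f$ costs a factor at most $C^n$. \epf

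\subsection{Proof of Theorem \ref{thm:forget}}

Lemma \ref{lem:lip} gives (ii). We may therefore assume $b-d\ge2c_{00}$, which implies $b>c_{00}$ and $q<1$. In case (iii) we also have $q>-1$, and Lemma \ref{lem:l1} applies.

Now let the rule be one-sided. Put $p=1/(1-q)$, $\mu=c_{00}+c_{10}$, $\pi=\pi_0$ and $\nu=(b-c_{00})/p$. Comparing flip rates gives
\begin{equation}\label{eq:split}
\cL=\mu(R_1^\pi+R_2^\pi)+\nu\mathcal B,\qquad \mathcal B=x_2R_1^p+x_1R_2^p .
\end{equation}
Note that $\phi(x)=1-x/p$, and that $\pi_1$ is a convex combination of $\pi$ and $p$.

Suppose first that $\pi<2p$. Then $|\phi(\pi_0)|,|\phi(\pi_1)|<1$. Since $d=c_{10}$, the bound on $\phi(\pi_0)$ is also the first inequality in (\ref{eq:l1}). The second inequality reads $|c_{11}+c_{00}q|<c_{11}+c_{00}$. It is clear for $q\ge0$. For $q<0$ it follows from the first, because then $c_{11}>d$. So Lemma \ref{lem:l1} applies.

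Suppose next that $\pi\ge2p$, so that $p\le1/2$. Put $\alpha=\sqrt{1-p}$ and $\sigma_i=(x_i-1)/\alpha$. Since $x_i\sigma_i=0$ on $\{0,1\}$, we have
\[
\mathcal B\sigma_1=-(\alpha+\sigma_1)(1+\alpha\sigma_2),\qquad\mathcal B(\sigma_1\sigma_2)=0 .
\]
Now evaluate multi-affine polynomials on the new cube $x_i\in\{1-\alpha,1+\alpha\}$, where $\sigma_i=\pm1$. These identities say that $\mathcal B$ becomes the Markov generator with rates
\[
(+,+)\to(-,-):\ \tfrac{(1+\alpha)^2}2,\qquad (-,-)\to(+,+):\ \tfrac{(1-\alpha)^2}2,\qquad (+,-)\leftrightarrow(-,+):\ \tfrac{1-\alpha^2}2 .
\]
Both $\pi_0$ and $\pi_1$ lie in $[p,1]\subset(1-\alpha,1+\alpha)$. So the operators $R^{\pi_y}$ remain resampling generators on the new cube. The transformed rule has $b'=r_0'>0$ and $d'=r_1'>0$, and it satisfies Lemma \ref{lem:lip}. The change of cube fixes constants, and both it and its inverse have norm at most $C^n$. The original rule is therefore forgetful. \epf

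\section{Conclusions}\label{sec:conc}

For one symmetric two-state rule with positive rates, a weighted graph can encode any Boolean dynamics, although the mean-field equation has a single equilibrium. This requires that the two endpoints of an edge can flip together.

Our construction uses unequal weights or parallel edges, and its constants are very large. It also needs either stubborn nodes or correlated updates. We have not decided whether a bit can be stored for exponential time on simple graphs with equal weights. Nor have we decided this for Boolean gossip with independent updates and no stubborn node, outside the cases of Theorem \ref{thm:forget}.

\section*{Appendix. Proof of Lemma \ref{lem:amp}}

All expectations are stationary. We first let $s\to0$ with $F$ fixed, and then let $F\to\infty$.

\subsection*{A.1 Reduction to three variables}

In this subsection, implied constants may depend on $F$ unless we say otherwise. Let $q^\pm$ count the particles in $Q^\pm$, and let $x$ and $x_o$ be the states of the input and output nodes. Let $y,y',y''$ count the pairs (pool node, leaf) in states $10,11,01$. Put $h=az_{\rm in}$ and $h_o=s^{-14}z_{\rm out}$.

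A pair leaves state $00$ only for $10$, and enters $10$ only from $00$. The total rate of these moves is at most $2(L+m)$. A pair leaves $10$ at rate at least $2$, so $y$ is dominated by a Poisson variable of mean $L+m$. A pair moves from $11$ to $00$ at rate $2/\lambda$, so the balance at $00$ gives $\E y'=O(\lambda)$. State $01$ is entered only from $11$, at a bounded rate per pair, and it is left at rate at least $2$. Hence $\E y''=O(\lambda)$.

Outside the pool and the leaves, births caused by edges and buses have total rate $O(s+\lambda(y+y'))$. Balancing births against deaths therefore gives
\begin{equation}\label{eq:flux}
h\,\E x\le1+O(s),\qquad h_o\E x_o+W\E[x_oq^-]\le2m+O(s),\qquad W\E[q^+q^-]=O(1).
\end{equation}
Together with $I_{\rm in}\ge-a\lambda$, this proves (i).

Now assume $z_{\rm out}\ge s^{13}$, so that $1/s\le h_o\le sW$. By the bounds above, the event
\[
\mathcal E=\{x_o=0,\ q^+q^-=0,\ y'=y''=0\}
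\]
has probability $1-O(s)$. Define $q=q^+-(q^--x_o)_+$, where subscripts $\pm$ denote positive and negative parts. On $\mathcal E$ we have $q^\pm=q_\pm$.

Among the annihilations of weight $W$ and the removals of rate $h_o$, only two kinds can change $q$. The first is removal of the output particle by its bus when $q^-\ge1$. By (\ref{eq:flux}), its mean rate is $O(h_o/W)=O(s)$. The second is an annihilation between $Q^+$ and $Q^-$ in the set $\{x_oq^+q^-\ge1\}$. This set is left at rate at least $W$, and it is entered only by a birth from a state outside $\mathcal E$. Its probability is thus $O(s/W)$, and the second kind also has mean rate $O(s)$.

Take any sequence $s\to0$. Pass to a subsequence along which $h$ converges in $[0,\infty]$ and the law of $(q,y,x)$ converges. We write $h$ also for the limit. Apart from removals of rate $h$ and the two kinds just treated, the transitions changing $(q,y,x)$ have total rate $O(1+y+y')$. Their mean rate outside $\mathcal E$ therefore tends to zero. Reading off the rates on $\mathcal E$, we find that the limit law is stationary for the following generator $\cR$, with $|q|\le L$:
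\[
\begin{array}{ll}
q\to q+1 &\text{at rate }\ m^2(1-q_+/L)+2m\one_{q<0}+(m^2+m)q_-/L,\\
q\to q-1 &\text{at rate }\ (m^2+m)(1-q_-/L)+m^2q_+/L,\\
y\to y+1 &\text{at rate }\ 2(q_++mx),\\
y\to y-1 &\text{at rate }\ 2y,\\
(q,y)\to(q-1,y-1)&\text{at rate }\ F^{-5}q_+y,\\
(x,y)\to(0,y-1)&\text{at rate }\ F^{-2}xy,\\
x\to1-x&\text{at rate }\ 1+hx .
\end{array}
\]
If $h=\infty$, then (\ref{eq:flux}) gives $x\equiv0$ in the limit. In that case we test only functions of $(q,y)$ and omit the last two lines.

Put $X=q/m$ and $\xi=y/m$. The two annihilation rates in the table are $FX_+\xi$ and $Fx\xi$. In the amplifier, the quantity $q^+-q^-+x_o$ is conserved by all annihilations of weight $W$. Its balance equation, together with $\lambda/z_{\rm out}\to0$, gives
\begin{equation}\label{eq:out}
\lim I_{\rm out}=\lim h_o\E x_o=m-F\,\E[X_+\xi]+O(\E|X|/m),
\end{equation}
with an absolute implied constant.

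\subsection*{A.2 The output of the reduced chain}

From now on, implied constants are independent of $F$, of $h$ and of the stationary law of $\cR$. Balancing the flows across cuts gives, for $j\ge0$,
\begin{gather*}
(m+1)\Pp(q=j+1)\le m\,\Pp(q=j),\qquad (m+2)\Pp(q=-j-1)\le(m+1)\Pp(q=-j),\\
(j+1)\Pp(y=j+1)\le\E[(q_++m)\one_{y=j}].
\end{gather*}
The first line bounds all moments of $X$ uniformly. The second gives $\E y^{r+1}\le\E[(q_++m)(y+1)^r]$, so H\"older's inequality bounds all moments of $\xi$ uniformly. The balance equation of $q_-$ is
\[
(m^2+m)\Pp(q=0)=m\,\Pp(q<0)+2(m^2+m)\E q_-/L,
\]
whence $\Pp(q=0)=O(1/m)$.

Let $\cA=\partial_X^2-{\rm sgn}(X)\partial_X$, taking the limit from the right at $X=0$. Let $\varphi(X,\xi)$ be $C^1$, and $C^3$ on each of $\{X\ge0\}$ and $\{X\le0\}$, with derivatives of polynomial growth. By Taylor's formula, $\cR\varphi$ differs from $\cA\varphi+2(X_++x-\xi)\partial_\xi\varphi$ by at most $F/m+\one_{q=0}$ times a fixed polynomial in $|X|$ and $\xi$. Since $\E\cR\varphi=0$, the Cauchy--Schwarz inequality yields
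\begin{equation}\label{eq:dynkin}
\E\big[\cA\varphi+2(X_++x-\xi)\partial_\xi\varphi\big]=O(F^{-3/2}).
\end{equation}

Let $g(X)$ be continuous, and $C^1$ on each closed half-line with a derivative of polynomial growth. Put $\langle g\rangle=\frac12\int g(u)e^{-|u|}du$. A function $\varphi(X)$ with
\[
\varphi'(X)=e^{|X|}\int_{-\infty}^X\big(g(u)-\langle g\rangle\big)e^{-|u|}\,du
\]
is admissible in (\ref{eq:dynkin}) and solves $\cA\varphi=g-\langle g\rangle$. Hence
\begin{equation}\label{eq:marg}
\E g(X)=\langle g\rangle+O(F^{-3/2}).
\end{equation}

Next define the positive $C^1$ function
\[
\omega(X)=\begin{cases}X-\frac12+\frac34e^{-X},&X\ge0,\\[2pt] \frac14e^{X},&X\le0.\end{cases}
\]
It satisfies $\cA\omega=2\omega-2X_+$ and $\langle X_+\omega\rangle=27/32$. Taking $\varphi=\xi\omega$ in (\ref{eq:dynkin}) gives
\[
\E[X_+\xi]=\E[X_+\omega]+\E[x\omega]+O(F^{-3/2}).
\]
With (\ref{eq:out}) and (\ref{eq:marg}), we obtain
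\begin{equation}\label{eq:gain}
\lim I_{\rm out}=I_0-G+O(F^{-1/2}),\qquad G:=F\,\E[x\,\omega(X)]\ge0 .
\end{equation}
If $h=\infty$, then $G=0$.

\subsection*{A.3 Unbounded gain}

We claim that for $h=0$ we have $G\to\infty$ as $F\to\infty$. Suppose instead that $G$ stays bounded along a sequence. Since $\omega$ is positive and continuous,
\begin{equation}\label{eq:rare}
\E[x\one_{X\in J}]=O(1/F)\qquad\text{for every compact interval }J .
\end{equation}
Pass to a subsequence along which $(X,\xi)$ converges in law, and write $\E_*$ for expectation under the limit.

Let $\chi(X)=e^{-X/2}u(X)$, where $u(X)=\sin^4(X/8)$ on $[-8\pi,0]$ and $u=0$ elsewhere. This function is $C^3$. Since $u''\ge-u/16$, we have
\[
\cA\chi=e^{-X/2}(u''-u/4)\ge-\chi .
\]
Fix $\eta>0$ and put $\varphi=\chi(X)/(\xi+\eta)$.

First apply stationarity to $x\varphi$. The transitions that change $x$ contribute $(1-x)\varphi-(1+F\xi)x\varphi$. The others contribute at most $x\one_{X\in J}$ times a fixed polynomial in absolute value, where $J=[-8\pi-1,1]$. By (\ref{eq:rare}) and the moment bounds,
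\[
\E\varphi=F\,\E[x\xi\varphi]+o(1)\le F\,\E[x\chi]+o(1).
\]
The term $F\,\E[x\chi]$ is bounded and does not depend on $\eta$. Let $F\to\infty$ and then $\eta\downarrow0$. We find that, under the limit law, $\xi>0$ almost surely on $\{\chi>0\}$, and that
\[
M:=\E_*[\chi/\xi;\ \chi>0]<\infty .
\]

Now apply (\ref{eq:dynkin}) to $\varphi$ itself. Using $X_+\chi=0$ and (\ref{eq:rare}), we get in the limit
\[
2\,\E_*\frac{\chi\,\xi}{(\xi+\eta)^2}=-\E_*\frac{\cA\chi}{\xi+\eta}\le\E_*\frac{\chi}{\xi+\eta}.
\]
Monotone convergence as $\eta\downarrow0$ gives $2M\le M$, so $M=0$. But (\ref{eq:marg}) gives $\E_*\chi=\langle\chi\rangle>0$, which forces $M>0$. This contradiction proves the claim.

\subsection*{A.4 Completion of the Proof}

Take $F$ so large that the error in (\ref{eq:gain}) is below $1/2$, and that $G\ge21$ for every stationary law with $h=0$. Suppose that one of the inequalities in (ii) fails along a sequence $s\to0$, and pass to a subsequence as in A.1. If the input reads $0$ along the sequence, the limit has $h=0$. If it reads $1$, the limit has $h=\infty$. In every case $G\ge0$. Each possible failure therefore contradicts (\ref{eq:gain}). \epf

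\end{document}
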